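\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}

\title{A Finite-Time Adaptive Observer for Linear Time-Varying Systems with an Uncertain Linear Exosystem under a Necessary and Sufficient Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the adaptive observation problem of Pyrkin, Bobtsov, Ortega and Isidori. A single-input single-output plant in observer canonical form has time-varying parameters, produced by known linear dynamics from unknown initial conditions. It is perturbed by an uncertain linear exosystem, whose order has a known upper bound. The existing solution overparameterizes a bilinear regression and assumes that the enlarged regressor is interval exciting. We replace this regression by a \emph{linear} one of polynomial size, every solution of which yields a trajectory that reproduces the measurements. With noise-free data, least squares then recovers the state, the plant parameters and the disturbance in \emph{finite time} whenever the data determine them among linear exosystems of all orders. After an additional finite search, which uses the exosystem model, the observer converges \emph{if and only if some observer does}. For a controllable plant with analytic parameter dynamics and $q$ unknown parameter initial values, $q$ input jumps at generic instants are enough.
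\end{abstract}

\section{Introduction}

Rejecting a disturbance by output feedback usually starts with reconstructing the state of the plant. This is difficult when both the plant and the exosystem that generates the disturbance are uncertain, because their parameters multiply each other in the relation between the measured signals.

Pyrkin, Bobtsov, Ortega and Isidori \cite{PBOI} studied this problem for linear time-varying (LTV) plants. Using the generalized parameter estimation-based observer (GPEBO) of \cite{GPEBO}, they derived a bilinear regression and estimated its parameters by least squares with dynamic regressor extension and mixing. Their main result \cite[Proposition 2]{PBOI} asserts exponential parameter convergence and asymptotic state convergence.\footnote{Statements about \cite{PBOI} refer to its arXiv version of December 2021.} It disregards exponentially decaying terms, and it assumes \emph{interval excitation} (IE) of a regressor that has one entry for every product of a plant parameter and an exosystem parameter.

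The later designs known to us keep a hypothesis of this kind. Glushchenko and Lastochkin \cite{GL} apply the same parameterization to time-invariant plants. They point out that exciting the full regressor may be impossible, and assume that a suitable reduction of it is exciting. Margun, Bui, Bobtsov and Efimov \cite{MBBE} estimate the parameters of a related time-varying class in finite time, for a known number of harmonics and under a determinant condition on an overparameterized regressor. If the exosystem is known, the problem is linear in the unknowns, and then observability suffices \cite{WOB} and finite-time estimators are available \cite{JSS}. For time-invariant plants, loss of rank of a regressor has been used to find the order of the exosystem \cite{MT} or of the plant \cite{GB}.

Here we remove the excitation hypothesis from the problem of \cite{PBOI}. For noise-free data and a known upper bound on the exosystem order, our contributions are the following.
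\begin{enumerate}[{\bf C1}]
\item An exact linear regression equation (LRE), of polynomial size, each solution of which yields a trajectory that reproduces the data (Proposition \ref{p1}). No decaying term is neglected.
\item A least-squares observer that reaches such a trajectory in finite time, with no assumption of excitation or boundedness. It is exact whenever the data determine the trajectory among linear exosystems of all orders (Proposition \ref{p2}).
\item A finite search, based on rank decisions, polynomial roots and a test on the known exosystem model, after which each unknown is reconstructed if and only if some observer can reconstruct it (Proposition \ref{p3}).
\item For controllable plants with analytic parameter dynamics, a sufficient condition for exactness that concerns the \emph{input} instead of a regressor (Proposition \ref{p4}).
\end{enumerate}
The gain over IE is substantial. For time-invariant plants of order at least two with all coefficients unknown, the hypothesis of \cite{PBOI} fails for \emph{every} input. If such a plant is controllable, a single step in the input makes our observer exact.

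The main idea is as follows. The filtered disturbance is a constant linear combination of the states of the filters used in \cite{PBOI} and of their transients, and so are \emph{all its derivatives}. Since the derivatives of the filter states are known, this property can be written as a chain of linear equations. Conversely, a long enough chain forces a signal to be the output of a linear exosystem. Thus the chain can take the place of the bilinear constraint. It computes a largest invariant subspace, a classical tool of geometric control \cite{WON} that has also been applied to data in Koopman analysis \cite{HC}.

Section \ref{s2} states the problem and Section \ref{s3} derives the LRE. The main results are in Section \ref{s4}, and the design is summarized in Section \ref{s5}. Section \ref{s6} compares the hypotheses on examples and Section \ref{s7} concludes. The appendices contain two lemmata, a bound on the effect of noise, and a proof that the problem solved by the search is NP-hard.

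\medskip
\noindent{\bf Notation.} The $i$-th Euclidean basis vector is $\e_i$, and $D:=d/dt$. For a real monic polynomial $c$, $\cN(c)$ is the space of real solutions of $c(D)g=0$, which has dimension $\deg c$. The companion matrix of $c$, with the coefficients in the last row, is $\Lambda_c$. A \emph{quasipolynomial} is an element $g$ of some $\cN(c)$. The $c$ of least degree is the minimal polynomial of $g$, and this degree is the \emph{order} of $g$. A continuous vector signal is IE if its entries are linearly independent on some bounded interval.

\section{Problem Formulation}\label{s2}

The plant is
\begin{equation}\label{plant}
\dot x=[A+\theta(t)\e_1^\top]x+B(t)u+\e_n\delta,\qquad y=\e_1^\top x,
\end{equation}
where $x(t)\in\R^n$, the scalars $u$ and $y$ are measured, and $A$ has ones on the superdiagonal and zeros elsewhere. The parameters obey
\begin{equation}\label{gen}
\dot x_\theta=A_\theta(t)x_\theta,\quad \theta=h_\theta x_\theta,\qquad
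\dot x_B=A_B(t)x_B,\quad B=h_Bx_B,
\end{equation}
with $A_\theta,A_B,h_\theta,h_B$ known. The functions $u,A_\theta,A_B$ are piecewise continuous on $\R_+$. The disturbance is generated by
\begin{equation}\label{exo}
\dot w=S(\rho)w,\qquad \delta=h_\delta^\top w,\qquad w(t)\in\R^{n_w}.
\end{equation}
The vectors $\rho$ and $h_\delta$ and all initial conditions are unknown. An integer $m\ge n_w\geq 1$ is given. The mapping $S$ and the set $\mathcal R$ of possible values of $\rho$ are needed only for the search in Subsection \ref{search}. No restriction is placed on the spectrum of $S(\rho)$.

Let $\Phi_\theta,\Phi_B$ be the principal matrix solutions of \eqref{gen}, and put
\[
\eta:=\col(x_\theta(0),x_B(0))\in\R^q,\qquad
G:=\begin{bmatrix}h_\theta\Phi_\theta y& h_B\Phi_Bu\end{bmatrix}.
\]
Then $G$ is known and $\theta y+Bu=G\eta$. Any value $\eta'\in\R^q$ defines, through \eqref{gen}, corresponding signals $\theta'$ and $B'$. We call the pair $(u,y)$ the \emph{record}.

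\begin{definition}
Let $J=[0,t]$ with $t>0$, or $J=\R_+$. An \emph{explanation} of the record on $J$ is a triple $(\eta',x',\delta')$ such that $\delta'$ is a quasipolynomial and
\begin{equation}\label{expl}
\dot x'=Ax'+G\eta'+\e_n\delta',\qquad \e_1^\top x'=y\qquad\text{on }J.
\end{equation}
Its \emph{order} is that of $\delta'$. An \emph{admissible explanation} is an explanation together with a value $\rho'\in\mathcal R$ for which \eqref{exo} generates $\delta'$ for some $h_\delta$ and $w(0)$. If $J$ is not mentioned, it is $\R_+$.
\end{definition}

The true trajectory is an admissible explanation, and every admissible explanation has order at most $m$. The goal is to reconstruct each of $x,\theta,B,\delta,\rho$ whenever the record allows it.

\section{Reduction to an Exact Linear Regression}\label{s3}

Choose $K\in\R^n$ so that $A_K:=A-K\e_1^\top$ is Hurwitz, and let $a$ be its characteristic polynomial. Choose also a monic Hurwitz polynomial $f$ of degree $m$. Define the filters
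\begin{equation}\label{filt}
\begin{aligned}
\dot Z&=A_KZ+\begin{bmatrix}Ky&G\end{bmatrix},&& Z(t)\in\R^{n\times(q+1)},\\
\dot\Xi&=\Lambda_f\Xi+\e_m\phi^\top,&& \Xi(t)\in\R^{m\times(q+1)},\\
\dot\pi&=\Lambda_{af}\pi,&& \pi(0)=\e_{n+m}\in\R^{n+m},
\end{aligned}
\end{equation}
where $Z(0)$ and $\Xi(0)$ are arbitrary and
\[
\phi:=y\e_1-Z^\top\e_1=:\col(\zeta,-\varphi),\qquad \zeta(t)\in\R,\quad\varphi(t)\in\R^q.
\]
The first two filters are those of \cite{PBOI}, in whose notation $Z=[z\ \ \Omega\ \ P]$ and $\Xi=[L\ \ {-Q}]$. The third accounts for the transients, in the manner of \cite{GPEBO}. Its entries form a basis of $\cN(af)$, because $(\Lambda_{af},\e_{n+m})$ is controllable. Let
\[
N:=m(q+1),\qquad d:=N+n+m,\qquad \omega:=\col(\operatorname{vec}\Xi,\pi)\in\R^d .
\]
The signal $\omega$ is continuously differentiable. By \eqref{filt}, $\dot\omega$ is a known linear function of $\xi:=\col(\phi,\omega)$, so no measurement has to be differentiated.

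Our regression has the constant unknown $\vartheta=\col(\eta',\kappa_0,\dots,\kappa_d)$, with $\kappa_j\in\R^d$, and reads
\begin{subequations}\label{lre}
\begin{align}
\zeta&=\varphi^\top\eta'+\omega^\top\kappa_0,\label{lrea}\\
0&=\dot\omega^\top\kappa_{j-1}-\omega^\top\kappa_j,\qquad j=1,\dots,d.\label{lreb}
\end{align}
\end{subequations}
We abbreviate it as $Y(t)=\Psi(t)\vartheta$. Both $Y$ and $\Psi$ are linear in $\xi$. For a polynomial $c(s)=\sum_jc_js^j$ of degree at most $d$, put $\ell_c:=\sum_jc_j\,\omega^\top\kappa_j$. The \emph{readout} of $\vartheta$ is the triple $(\eta',x',\delta')$ given by
\begin{equation}\label{read}
x'=Z\col(1,\eta')+\cO^{-1}\col(\omega^\top\kappa_0,\dots,\omega^\top\kappa_{n-1}),\qquad \delta'=\ell_a,
\end{equation}
where $\cO$ has rows $\e_1^\top A_K^i$, $i=0,\dots,n-1$. The readout is affine in $\vartheta$.

\begin{proposition}\label{p1}
Fix the record, the filters and $J$. There is a monic polynomial $\chi$ of degree at most $N$ with the following properties.
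\begin{enumerate}[{\bf (i)}]
\item The readouts of the solutions of \eqref{lre} on $J$ are exactly the explanations on $J$ with $\delta'\in\cN(\chi)$.
\item Every explanation on $J$ of order at most $m$ has $\delta'\in\cN(\chi)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\cW$ be the span of the entries of $\omega$, as functions on $J$, so that $\dim\cW\le d$. Call a subspace \emph{invariant} if its elements are differentiable and $D$ maps it into itself. Sums of invariant subspaces are invariant, so $\cW$ has a largest one, $\cV$. It contains $\cN(af)$. By Lemma \ref{l2} of Appendix A,
\begin{equation}\label{V}
\cV=\cN(af\chi)
\end{equation}
for a monic $\chi$ with $\deg\chi\le d-n-m=N$.

We first interpret the chain \eqref{lreb}. It says that $\sigma:=\omega^\top\kappa_0$ satisfies
\begin{equation}\label{chain}
\sigma^{(j)}=\omega^\top\kappa_j,\qquad j=0,\dots,d.
\end{equation}
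Every $\sigma\in\cV$ admits such vectors $\kappa_j$. Conversely, the $d+1$ functions in \eqref{chain} lie in $\cW$, so they are linearly dependent. Hence some $\sigma^{(k)}$ belongs to the span of the lower derivatives. That span is invariant and contains $\sigma$. Thus the solutions of \eqref{lreb} represent exactly the elements of $\cV$.

Next, for any $\eta'\in\R^q$ define
\[
\sigma:=\zeta-\varphi^\top\eta',\qquad g:=\e_1^\top\Xi\col(1,\eta'),\qquad
\cG:=\operatorname{span}\{g,\dots,g^{(m-1)}\}.
\]
The companion form of $\Lambda_f$ gives $\Xi\col(1,\eta')=\col(g,\dots,g^{(m-1)})$ and $f(D)g=\sigma$. In particular $\cG\subset\cW$. The key observation is that, for any monic $\gamma$ of degree $m$,
\begin{equation}\label{key}
\gamma(D)g\in\cV\quad\Longrightarrow\quad a(D)\sigma\in\cN(\chi).
\end{equation}
Indeed, the premise gives $g^{(m)}\in\cV+\cG$, so $\cV+\cG$ is an invariant subspace of $\cW$. By maximality $g\in\cV$, and then \eqref{V} gives $a(D)\sigma=(af)(D)g\in\cN(\chi)$.

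To prove (i), let $\vartheta$ solve \eqref{lre}. Then $\sigma=\omega^\top\kappa_0\in\cV$. By \eqref{chain} and Lemma \ref{l1}, the readout is an explanation with $\delta'=a(D)\sigma$. Applying \eqref{key} with $\gamma=f$ gives $\delta'\in\cN(\chi)$. Conversely, take an explanation with $\delta'\in\cN(\chi)$. Lemma \ref{l1} gives $\sigma\in\cN(a\chi)\subset\cV$, so we may choose $\kappa_j$ as in \eqref{chain}. The resulting $\vartheta$ solves \eqref{lre}, and by Lemma \ref{l1} its readout is the given explanation.

To prove (ii), choose a monic $\gamma$ of degree exactly $m$ with $\gamma(D)\delta'=0$. By Lemma \ref{l1}, $(af)(D)g=\delta'$. Hence $g$ is smooth and $\gamma(D)g\in\cN(af)\subset\cV$. The claim follows from \eqref{key}.
\end{proof}

\begin{remark}
Equation \eqref{lrea} alone amounts to the overparameterized regression of \cite{PBOI} with its transients restored. Without IE, its solutions need not correspond to any exosystem. The chain \eqref{lreb} excludes such solutions and retains every explanation of order at most $m$.
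\end{remark}

\section{Adaptive State Observer with Finite Convergence Time}\label{s4}

\subsection{The least-squares observer}

The only further state we need is the Gram matrix
\begin{equation}\label{gram}
\dot M=\frac{\xi\xi^\top}{(1+t)^2},\qquad M(0)=0.
\end{equation}
The quantities
\[
R(t):=\int_0^t\frac{\Psi^\top\Psi}{(1+\tau)^2}\,d\tau,\qquad
r(t):=\int_0^t\frac{\Psi^\top Y}{(1+\tau)^2}\,d\tau
\]
are fixed linear functions of $M(t)$. The matrix $R(t)$ may be singular for all $t$. Let $[R]_\mu$ be obtained from $R$ by replacing each eigenvalue $\lambda$ with $\max\{\lambda,\mu^2\}$, a standard spectral regularization \cite{EHN}. For a continuous function $\mu(t)>0$ define
\begin{equation}\label{est}
\hat\vartheta(t):=[R(t)]_{\mu(t)}^{-1}\,r(t).
\end{equation}
This is a continuous function of $M$ and involves no rank decision. The estimates $\hat\eta,\hat x,\hat\delta$ at time $t$ are the readout \eqref{read} of $\hat\vartheta(t)$, evaluated at $t$. The estimates $\hat\theta,\hat B$ are obtained by multiplying the two parts of $\hat\eta$ by $h_\theta\Phi_\theta$ and $h_B\Phi_B$. The following is the first part of our main result.

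\begin{proposition}\label{p2}
Consider \eqref{plant}--\eqref{exo} with $n_w\le m$, and the observer \eqref{filt}, \eqref{read}, \eqref{gram}, \eqref{est} with $\mu(t)\to0$. For every input and all initial conditions of \eqref{plant}--\eqref{exo}, $Z$ and $\Xi$, the following hold.
\begin{enumerate}[{\bf (i)}]
\item There is a finite $T$, depending on the trajectory, such that $(\hat\eta,\hat x,\hat\delta)$ coincides on $[T,\infty)$ with a fixed explanation of the whole record, of order at most $N$.
\item The record has only one explanation if and only if
\begin{equation}\label{H}
\varphi^\top v\ \text{ is not a quasipolynomial on $\R_+$ for any } v\in\R^q\setminus\{0\}.
\end{equation}
In this case, for all $t\ge T$,
\begin{equation}\label{exact}
\hat x(t)=x(t),\quad\hat\theta(t)=\theta(t),\quad\hat B(t)=B(t),\quad\hat\delta(t)=\delta(t).
\end{equation}
The identities \eqref{exact} also hold if \eqref{H} excludes only quasipolynomials of order at most $N+n$, or if $\col(\varphi,\omega)$ is IE.
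\item The estimate $\hat\vartheta$ is bounded. If $u,y,\Phi_\theta,\Phi_B$ are bounded, so are all signals of the observer.
\end{enumerate}
\end{proposition}

\begin{proof}
The true trajectory has order at most $m$. By Proposition \ref{p1} it is the readout of a solution of \eqref{lre} on $\R_+$. The set of all these solutions is $\vartheta_*+\cK$, where
\[
\cK:=\{v:\Psi v=0\text{ on }\R_+\},\qquad \vartheta_*\perp\cK.
\]
Hence $r=R\vartheta_*$ and
\begin{equation}\label{proj}
\hat\vartheta=[R]_\mu^{-1}R\,\vartheta_* .
\end{equation}
The subspaces $\ker R(t)=\{v:\Psi v=0\text{ on }[0,t]\}$, $t>0$, are nested. Their dimension can drop only finitely many times, so there is $t_*>0$ with $\ker R(t)=\cK$ for all $t\ge t_*$.

Let $s_*^2$, with $s_*>0$, be the least positive eigenvalue of $R(t_*)$. For $t\ge t_*$ we have $R(t)\ge R(t_*)$ with the same kernel, so all positive eigenvalues of $R(t)$ are at least $s_*^2$. Choose $T\ge t_*$ with $\mu\le s_*$ on $[T,\infty)$. On that interval $[R]_\mu^{-1}R$ is the orthogonal projector onto $\cK^\perp$, and thus $\hat\vartheta=\vartheta_*$. Claim (i) now follows from Proposition \ref{p1}.

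By Lemma \ref{l1}, an explanation is determined by $\eta'$, and $\eta'$ gives an explanation if and only if $\zeta-\varphi^\top\eta'$ is a quasipolynomial. Since $\eta$ gives one, this means that $\varphi^\top(\eta-\eta')$ is a quasipolynomial. This proves the equivalence in (ii).

If $\eta'$ comes from a solution of \eqref{lre} on $\R_+$, both $\zeta-\varphi^\top\eta'$ and $\zeta-\varphi^\top\eta$ lie in $\cN(a\chi)$. Their difference has order at most $N+n$, so the weakened form of \eqref{H} already gives $\eta'=\eta$. If $\col(\varphi,\omega)$ is IE, then \eqref{lrea} determines $\eta'$ and $\kappa_0$, and \eqref{lreb} determines $\kappa_1,\dots,\kappa_d$ in turn. In each case every solution has the true trajectory as its readout, which proves \eqref{exact}.

Finally, \eqref{proj} gives $|\hat\vartheta(t)|\le|\vartheta_*|$ for all $t$. The rest of (iii) holds because the filters are exponentially stable and the weight in \eqref{gram} is integrable.
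\end{proof}

\begin{remark}
If $u,A_\theta,A_B$ are real analytic, so is $\Psi$, and every $t_*>0$ works. For a given record, $T$ can then be made arbitrarily small by taking $\mu$ small enough.
\end{remark}

\begin{remark}
If the record can be stored, no bound on $n_w$ is needed. At time $t$, use the least $m\ge1$ for which \eqref{lre}, with $Z(0)=0$ and $\Xi(0)=0$, is solvable on $[0,t]$. This integer is nondecreasing and at most $n_w$, so it is eventually constant. For its final value the solution sets are nested nonempty affine spaces, hence \eqref{lre} is solvable on $\R_+$. The proof of (i) used $n_w\le m$ only to obtain this solvability. Thus (i) still holds, and \eqref{H} still implies \eqref{exact}.
\end{remark}

\subsection{A necessary and sufficient condition}\label{search}

A record may have several explanations, of which only one is admissible. To exploit this, and to estimate $\rho$, we use the exosystem model. Let $p_\rho$ be the minimal polynomial of $S(\rho)$. By Lemma \ref{l2}, admissibility means $\delta'\in\cN(p_{\rho'})$.

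Fix a rule that, for a monic $\gamma$, returns a value $\varrho(\gamma)\in\mathcal R$ such that $\gamma$ divides $p_{\varrho(\gamma)}$, or reports that there is none. The rule concerns only the known mapping $S$. In the example of \cite{PBOI}, for instance, it amounts to comparing $\gamma$ with $p_\rho=s^2-\rho$. At each $t>0$ carry out the following steps.
\begin{enumerate}[{\bf S1}]
\item Compute a basis of the solutions of \eqref{lreb} on $[0,t]$. Find the monic $c$ of least degree such that $\ell_c=0$ on $[0,t]$ for every element of the basis. Put $\chi_t:=c/(af)$.
\item List the real monic divisors $\gamma$ of $\chi_t$ of degree at most $m$. Retain those for which $\varrho(\gamma)$ exists and the linear system formed by \eqref{lre} and $\ell_{a\gamma}=0$ is solvable on $[0,t]$.
\item Take the first retained $\gamma$, ordered by degree and then lexicographically. Output $\varrho(\gamma)$ and the readout, at time $t$, of the minimum-norm solution of its system.
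\end{enumerate}
Every equation in these steps has the form $v^\top\xi=0$ on $[0,t]$, which is equivalent to $M(t)v=0$. The search therefore needs no memory beyond \eqref{gram}.

In the second part of our main result, an \emph{observer} is any rule that produces an estimate from the record and the known data.

\begin{proposition}\label{p3}
Consider \eqref{plant}--\eqref{exo} with $n_w\le m$, and any record. Step {\bf S2} examines at most $(N+1)^m$ polynomials and always retains one. After a finite time, the output of {\bf S3} coincides with a fixed admissible explanation of the whole record.

Moreover, let $F$ be any one of $x,\theta,B,\delta,\rho$, and fix a mode of convergence: finite-time, exponential or asymptotic. The following are equivalent.
\begin{enumerate}[{\bf (a)}]
\item Some observer has an estimate $\hat F$ such that $\hat F-F'\to0$ for every admissible explanation of the record.
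\item $F'-F''\to0$ for any two admissible explanations of the record.
\item The estimate given by {\bf S1}--{\bf S3} has the property in {\bf (a)}.
\end{enumerate}
In particular, if the admissible explanation is unique, all five quantities are reconstructed in finite time.
\end{proposition}

\begin{proof}
By \eqref{chain}, $\ell_c=c(D)\sigma$ on solutions of \eqref{lreb}, and $\sigma$ ranges over $\cV$. By \eqref{V} and Lemma \ref{l2}, $\chi_t$ is therefore the polynomial of Proposition \ref{p1} for $J=[0,t]$. It has at most $\sum_{j\le m}\binom Nj\le(N+1)^m$ monic divisors of degree at most $m$.

On solutions of \eqref{lre}, the equation $\ell_{a\gamma}=0$ means $\gamma(D)\delta'=0$. Hence every solution associated with a retained $\gamma$ gives an admissible explanation on $[0,t]$, with $\rho'=\varrho(\gamma)$. The minimal polynomial of the true $\delta$ divides $p_\rho$, and it divides $\chi_t$ by Proposition \ref{p1}(ii). Its system is solvable by Proposition \ref{p1}(i), so it is retained.

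The selected $\gamma$ and $\vartheta$ depend on $t$ only through $\ker M(t)$. These kernels are nested, so after a finite time they equal $\{v:v^\top\xi=0\text{ on }\R_+\}$. From then on the selection is constant and satisfies its equations on $\R_+$. It is thus an admissible explanation of the whole record.

This proves that (b) implies (c), and (c) trivially implies (a). Under (a), the same estimate $\hat F$ serves both explanations in (b), because they have the same record. Subtracting the two errors gives (b).
\end{proof}

\begin{remark}
Suppose that some observer for \eqref{plant}--\eqref{exo} converges globally under a hypothesis on measured signals, such as an excitation condition. Every record satisfying that hypothesis satisfies (a), and hence (c). So Proposition \ref{p3} covers the convergence condition of any such design.
\end{remark}

\begin{remark}
For fixed $m$, the search solves polynomially many linear systems. Appendix C shows that the problem it solves is NP-hard when $m$ is part of the input.
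\end{remark}

\subsection{A condition on the input}

Condition \eqref{H}, like IE, involves the output. We now give a condition that can be arranged before the experiment. Call $u$ \emph{singular} at $t>0$ if there is no neighborhood of $t$ on which it agrees almost everywhere with an analytic function. Jumps and corners are examples.

\begin{proposition}\label{p4}
Let $A_\theta,A_B$ be real analytic on $\R_+$, and let $(A+\theta\e_1^\top,B)$ be controllable on some interval $[0,t_c]$. There is a Lebesgue null set $\mathcal Z\subset(0,\infty)^q$, depending only on \eqref{gen} and $\eta$, with the following property. If $u$ is singular at $t_1,\dots,t_q$ and $(t_1,\dots,t_q)\notin\mathcal Z$, then all explanations have the same $x,\theta,B,\delta$. Consequently, the observer of Proposition \ref{p2} achieves \eqref{exact}.

The same conclusions hold if the singular points of $u$ accumulate in $(0,\infty)$. If $A_\theta=0$ and $A_B=0$, any one singular point suffices.
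\end{proposition}

\begin{proof}
For $v\in\R^q$, let $\theta_v,B_v$ be the outputs of \eqref{gen} with initial condition $v$. Define
\[
\mathcal A:=\begin{bmatrix}A+\theta\e_1^\top&0\\ \theta_v\e_1^\top&A\end{bmatrix},\qquad
\mathcal B:=\begin{bmatrix}B\\B_v\end{bmatrix},\qquad
C_0:=\begin{bmatrix}0&\e_1^\top\end{bmatrix},
\]
and put $C_{k+1}:=\dot C_k+C_k\mathcal A$ and $\beta_k:=C_k\mathcal B$. By induction, $C_k=[c_k\ \ \e_1^\top A^k]$ with $c_k$ depending linearly on $\theta_v$. Hence $\beta_k=c_kB+\e_1^\top A^kB_v$ is linear in $v$. As $v$ varies, $\beta_k$ ranges over a space $\mathcal F_k$ of analytic functions, of dimension at most $q$.

For each $\mathcal F_k\ne\{0\}$ take a basis $b_1,\dots,b_l$. By linear independence, $\det[b_i(t_j)]_{i,j\le l}$ is a nonzero analytic function on $(0,\infty)^q$, so its zero set is null. Let $\mathcal Z$ be the union of these countably many zero sets. Under the first hypothesis on $u$, no nonzero element of any $\mathcal F_k$ vanishes at all singular points of $u$. The same is true under the second hypothesis, by the identity theorem, and under the third, because the $\beta_k$ are then constant.

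Take an explanation, and set $v:=\eta'-\eta$, $\tilde x:=x'-x$ and $X:=\col(x,\tilde x)$. Then
\begin{equation}\label{casc}
\dot X=\mathcal AX+\mathcal Bu+\Delta,\qquad C_0X=0,
\end{equation}
where $\Delta:=\col(\e_n\delta,\e_n(\delta'-\delta))$ is analytic. We claim that all $\beta_k$ vanish identically. Otherwise, let $k$ be the first index for which this fails. Almost everywhere,
\[
\tfrac{d}{dt}(C_jX)=C_{j+1}X+\beta_ju+C_j\Delta .
\]
It follows successively that $C_0X,\dots,C_kX$ are analytic, and that $C_{k+1}X+\beta_ku$ agrees almost everywhere with an analytic function $h$. Choose a singular point of $u$ at which $\beta_k\ne0$. Near it, $u=(h-C_{k+1}X)/\beta_k$ almost everywhere. Substituting in \eqref{casc} shows that $X$ solves a linear differential equation with analytic data. So $X$ is analytic there, and $u$ agrees almost everywhere with an analytic function. This contradiction proves the claim.

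Let $\Phi$ be the transition matrix of $\mathcal A$. The impulse response $C_0\Phi(t,\tau)\mathcal B(\tau)$ is analytic in $t$, and its $k$-th derivative at $t=\tau$ is $\beta_k(\tau)=0$. Hence the system $(\mathcal A,\mathcal B,C_0)$, started at rest, has zero output for \emph{every} input. Steer its first block to an arbitrary state at $t_c$ and then set the input to zero. Differentiating the output $n$ times gives
\begin{equation}\label{free}
\sum_{i=1}^nD^{n-i}(\theta_{v,i}\,y_0)=0\qquad\text{on }(t_c,\infty)
\end{equation}
for every free output $y_0$ of the undisturbed plant. These outputs form an $n$-dimensional space on every subinterval, since in \eqref{plant} a zero free output forces a zero state.

If $i$ were the first index with $\theta_{v,i}\not\equiv0$, then on a subinterval where $\theta_{v,i}$ has no zeros, \eqref{free} would have a solution space of dimension $n-i<n$. Thus $\theta_v=0$. Consequently $c_k=0$, and $0=\beta_k=\e_{k+1}^\top B_v$ for $k<n$, so $B_v=0$. Finally, $\dot{\tilde x}=A\tilde x+\e_n(\delta'-\delta)$ and $\e_1^\top\tilde x=0$ give $\tilde x=0$ and $\delta'=\delta$. The identities \eqref{exact} follow from Proposition \ref{p2}(i).
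\end{proof}

\section{Summary of the Observer Design}\label{s5}

\noindent{\bf Known quantities:} $u$, $y$, $A_\theta$, $A_B$, $h_\theta$, $h_B$ and a bound $m\ge n_w$.

\smallskip
\noindent{\bf Design choices:} $K$ with $A_K$ Hurwitz, a monic Hurwitz $f$ of degree $m$, and a positive $\mu(t)\to0$.

\smallskip
\noindent{\bf Differential equations:} those of $\Phi_\theta$ and $\Phi_B$, the filters \eqref{filt} and the Gram matrix \eqref{gram}.

\smallskip
\noindent{\bf Algebraic equations:} the estimator \eqref{est} and the readout \eqref{read}.

\smallskip
\noindent{\bf Optional search:} steps {\bf S1}--{\bf S3} in place of \eqref{est}, to use the model $S(\rho)$ and estimate $\rho$.

\section{Examples}\label{s6}

The construction of \cite{PBOI} has $m=n$. Up to an invertible linear transformation, the regressor assumed there to be IE is $\omega_0:=\col(\varphi,\operatorname{vec}\Xi)$.

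\medskip
\noindent{\bf Plants for which IE never holds.} Let $A_\theta=A_B=0$ and $h_\theta=h_B=I_n$, so that $q=2n$. Then $\omega_0$ has $2n^2+3n$ entries. Each is the response to $u$ or to $y$ of a strictly proper filter with denominator $af$, plus a transient in $\cN(af)$. Since $\deg(af)=2n$, all the entries lie in a space of dimension at most $6n$. For $n\ge2$ we have $2n^2+3n>6n$, so $\omega_0$ is not IE, whatever the input and the initial conditions. This confirms the difficulty reported in \cite{GL}. If the plant is controllable, Proposition \ref{p4} gives \eqref{exact} for a step applied at any positive time, even if the plant is unstable.

\medskip
\noindent{\bf A record for which IE is not enough.} Let $n=m=2$, $\theta(t)=\eta_1\e_2/(1+t)$ and $B=\eta_2\e_1$. For every $b\in\R$, the record $u=1$, $y=\sin t$ has the bounded explanation
\[
\eta=\col(0,b),\qquad x=\col(\sin t,\ \cos t-b),\qquad\delta=-\sin t .
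\]
Hence no observer reconstructs $x$ for all $b$.

Nevertheless $\omega_0$ is IE when the filters start at rest. Let $\Gamma(s)$ be the Laplace transform of $\sin t/(1+t)$. Transforming a linear relation among the eight entries of $\omega_0$ and multiplying by $af$ gives
\[
b_1(s)\Gamma(s)+b_2(s)+\frac{s^2b_3(s)}{s^2+1}=0,\qquad \deg b_1,\deg b_2\le2,\quad\deg b_3\le1,
\]
and the relation is trivial exactly when $b_1=b_2=b_3=0$. Since $\sin t/(1+t)$ is not a quasipolynomial, $\Gamma$ is not rational, so $b_1=0$. Then $s^2+1$ divides $b_3$, so $b_3=0$ and $b_2=0$. The entries are analytic, hence they are independent on every interval.

Thus the decaying terms disregarded in \cite{PBOI} cannot be dropped under IE alone. Including them turns the hypothesis into IE of $\col(\varphi,\omega)$, which is one of the cases of Proposition \ref{p2}(ii).

\medskip
\noindent{\bf The time-varying example of \cite{PBOI}.} There $n=m=2$, $q=4$, and the parameter dynamics are analytic. At $t=0$ we have $B=\col(0.7,0.2)$ and $(A+\theta\e_1^\top)B-\dot B=\col(-1.4,0)$. These vectors are independent, so the plant is controllable \cite[Chapter 9]{RUG}. By Proposition \ref{p4}, an input with four jumps gives \eqref{exact} for almost every choice of the jump times, whatever $x(0)$ and the second-order exosystem.

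\section{Concluding Remarks}\label{s7}

We have reduced the observation problem of \cite{PBOI} to a linear regression whose solutions all explain the data. Least squares on this regression, completed when necessary by a finite search, reconstructs each unknown whenever the noise-free record allows it.

The results have some limits. The convergence time depends on the record, and the regression may be poorly conditioned for large $d$. The noise bound of Appendix B covers the least-squares observer but not the search. The extension to nonlinear exosystems proposed in \cite{PBOI} is not treated here.

\appendix

\section{Auxiliary Lemmata}

Both lemmata are elementary. The first restates the GPEBO calculation of \cite{PBOI} as an equivalence.

\begin{lemma}\label{l1}
Let $\delta'$ be continuous on $J$, and let $\sigma:=\zeta-\varphi^\top\eta'$. Then \eqref{expl} holds if and only if $\sigma$ is of class $C^n$ and
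\[
a(D)\sigma=\delta',\qquad x'=Z\col(1,\eta')+\cO^{-1}\col(\sigma,\dots,\sigma^{(n-1)}).
\]
\end{lemma}

\begin{proof}
Put $e:=x'-Z\col(1,\eta')$. Since $\e_1^\top e=\e_1^\top x'-y+\sigma$, the output equation in \eqref{expl} is equivalent to $\e_1^\top e=\sigma$. When it holds, $Ax'=A_Kx'+Ky$, so the state equation is equivalent to $\dot e=A_Ke+\e_n\delta'$.

The matrix $\cO$ is lower triangular with unit diagonal, so $\cO\e_n=\e_n$ and $\e_1^\top\cO=\e_1^\top$. By the Cayley--Hamilton theorem, $\cO A_K=\Lambda_a\cO$. Hence the two equations say that $\cO e$ has first entry $\sigma$ and solves the companion form of $a(D)\sigma=\delta'$.
\end{proof}

\begin{lemma}\label{l2}
\begin{enumerate}[(i)]
\item A finite-dimensional space of differentiable functions on $J$ that is invariant under $D$ equals $\cN(c)$ for some monic $c$.
\item The polynomials annihilating $\cN(c)$ are the multiples of $c$. Those annihilating a quasipolynomial are the multiples of its minimal polynomial.
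\item For fixed $\rho$, the outputs of \eqref{exo} over all $h_\delta$ and $w(0)$ form $\cN(p_\rho)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), let $c$ be the characteristic polynomial of $D$ on the space. The space is contained in $\cN(c)$ and has the same dimension.

For (ii), in each case the annihilating polynomials form an ideal, generated by its monic element of least degree. For $\cN(c)$ this element divides $c$, and it has degree at least $\dim\cN(c)=\deg c$.

For (iii), all outputs lie in $\cN(p_\rho)$ because $p_\rho(S(\rho))=0$. There is a $w(0)$ whose cyclic subspace under $S(\rho)$ has dimension $\deg p_\rho$. For this choice the linear map $h_\delta\mapsto\delta$ has rank $\deg p_\rho$, so it is onto $\cN(p_\rho)$.
\end{proof}

\section{The Effect of Measurement Noise}

Noise generally destroys the kernel of $R$. For a small fixed $\mu$, the error is nevertheless proportional to the noise level.

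\begin{proposition}\label{p5}
Let $n_w\le m$ and let $u,y,\Phi_\theta,\Phi_B$ be bounded. Assume that all solutions of \eqref{lre} on $\R_+$ give the same $x,\theta,B,\delta$, as happens in the cases of Proposition \ref{p2}(ii) and Proposition \ref{p4}. Feed the observer \eqref{est} with $y+\nu$, where $\nu$ is piecewise continuous and $\sup|\nu|\le\epsilon$. There are positive constants $t_*,\mu_*,\epsilon_*,C$, independent of $\nu$ and $\mu$, such that
\[
|\hat x-x|+|\hat\theta-\theta|+|\hat B-B|+|\hat\delta-\delta|\le C\Big(\epsilon+\frac{\epsilon^2}{\mu(t)}\Big)
\]
whenever $\epsilon\le\epsilon_*$, $t\ge t_*$ and $0<\mu(t)\le\mu_*$. In particular, for constant $\mu\le\mu_*$ the error is $O(\epsilon)$ uniformly on $[t_*,\infty)$.
\end{proposition}

\begin{proof}
Take $t_*,s_*,\vartheta_*,\cK$ from the proof of Proposition \ref{p2}, and fix $t\ge t_*$. Let $H$ be the operator $v\mapsto\Psi v$ with values in $L^2([0,t],(1+\tau)^{-2}d\tau)$, so that $R=H^*H$. Mark the noisy quantities with a bar. The filters are exponentially stable and the weight is integrable. Hence there is $c$, independent of $t$ and $\nu$, such that
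\[
\|\bar H-H\|\le c\epsilon,\qquad \bar Y=\bar H\vartheta_*+E,\qquad\|E\|\le c\epsilon .
\]
Put $\mu_*:=s_*/2$ and $\epsilon_*:=s_*/(2c)$. Each singular value of $H$ is zero or at least $s_*$. Singular values move by at most $\|\bar H-H\|$, so each singular value of $\bar H$ below $\mu$ is at most $c\epsilon$.

The error $v:=\hat\vartheta-\vartheta_*$ satisfies
\[
v=-(I-[\bar R]_\mu^{-1}\bar R)\vartheta_*+[\bar R]_\mu^{-1}\bar H^*E .
\]
The first operator has norm at most one, and it vanishes on the singular directions of $\bar H$ with singular value at least $\mu$. Also $s/\max\{s^2,\mu^2\}\le1/\mu$ and $s^2/\max\{s^2,\mu^2\}\le1$ for $s\ge0$. The singular value decomposition of $\bar H$ therefore gives
\[
|v|\le|\vartheta_*|+c\epsilon/\mu,\qquad\|\bar Hv\|\le c\epsilon(|\vartheta_*|+1).
\]
The component $v_\perp$ of $v$ orthogonal to $\cK$ thus obeys
\[
s_*|v_\perp|\le\|Hv\|\le c\epsilon\,(2|\vartheta_*|+1+c\epsilon/\mu).
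\]
The noise-free map from $\vartheta$ to $(x',\theta',B',\delta')$ is affine, has bounded coefficients, and takes the true value on $\vartheta_*+\cK$. Its error at $\hat\vartheta$ is therefore $O(|v_\perp|)$. The noisy map differs from it at $\hat\vartheta$ by $O(\epsilon(1+|\hat\vartheta|))$. Adding the two bounds completes the proof.
\end{proof}

\section{The Cost of Enforcing the Order Bound}

Proposition \ref{p2} produces an explanation of order at most $N$ by linear algebra. Insisting on order at most $m$ contains a sparse solution problem of the kind shown to be hard in \cite{NAT}. We use the theorem of Valiant and Vazirani \cite{VV}: if a polynomial-time algorithm distinguishes unsatisfiable Boolean formulas in conjunctive normal form from those with exactly one satisfying assignment, then $\mathrm{NP}=\mathrm{RP}$.

\begin{proposition}\label{p6}
Consider instances with $n=1$, $u=1$ and $\theta$ known to be zero, in which $y$ and the entries of $A_B$ are trigonometric polynomials, given by their rational coefficients, and $m$ is part of the input. Deciding whether there is an explanation of order at most $m$ is NP-hard. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm finds its $\eta'$ on all instances in which it exists and is unique.
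\end{proposition}

\begin{proof}
Given a formula, require the sum of the literals of each clause to equal one plus a slack written in binary. This gives a rational linear system whose solutions $z\in\{0,1\}^k$ are in bijection with the satisfying assignments. If the system has no real solution, the formula is unsatisfiable. Otherwise, write its real solutions as $z^0+Uv$, with $z^0,U$ rational and $U$ of full column rank. Put
\[
\delta_z(t):=\sum_{i=1}^k\big[z_i\cos(it)+(1-z_i)\cos((k+i)t)\big],\qquad
b_j:=\delta_{z^0}-\delta_{z^0+U\e_j}.
\]
Take $y:=\int_0^t\delta_{z^0}$, $m:=2k$ and $x_B:=\col(B,v)$, with the dynamics $\dot B=\sum_j\dot b_jv_j$ and $\dot v=0$. Since $b_j(0)=0$, the explanation with $\eta'=\col(B_0,v)$ has
\[
\delta'=\dot y-B=\delta_z-B_0,\qquad z=z^0+Uv.
\]
For each $i$, at least one of $z_i$ and $1-z_i$ is nonzero. Hence $\delta'$ has order at least $2k$, with equality exactly when $B_0=0$ and $z\in\{0,1\}^k$. The explanations of order at most $m$ are therefore in bijection with the satisfying assignments, which proves the first claim.

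For the second, run the supposed algorithm up to its polynomial time bound and check whether its answer gives a satisfying assignment. This distinguishes the two cases in the theorem of Valiant and Vazirani.
\end{proof}

\noindent{\bf Attribution for Proposition \ref{p4}.} Nonsmooth inputs were used to obtain identifiability of time-invariant delay systems in \cite{OBRD}. Proposition \ref{p4} applies that idea to time-varying plants with an unknown disturbance.

\end{document}
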